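# Symmetry Forces Strong Convergence of Nesterov's Inertial Method in Hilbert Spaces Exactly for Cocompact Groups

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine which symmetries of a convex minimization problem make an accelerated inertial method converge in norm without a viscosity term. Let $G$ be a group of linear isometries of a real Hilbert space, and run FISTA with Nesterov's momentum or with momentum $(n-1)/(n+2)$. For every solvable $G$-invariant problem, the iterates converge weakly, uniformly over $G$. They converge in norm for all such problems if and only if $G$ is cocompact, meaning that this uniform weak convergence of bounded sequences already implies norm convergence. In infinite dimensions no compact group is cocompact. In particular, there is a smooth convex function on $\ell^2$, even in every coordinate, on which gradient descent converges in norm from every starting point while Nesterov's method does not. For momentum $(n-1)/(n+\alpha-1)$ with $\alpha>1$, evenness guarantees norm convergence in infinite dimensions exactly when $\alpha>3$.

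## 1. Introduction

Let $\mathcal H$ be a real Hilbert space. Let $\varphi:\mathcal H\to\mathbb R$ be convex with $L$-Lipschitz gradient, and let $\psi$ be proper, lower semicontinuous and convex. The inertial forward–backward method for minimizing $F=\varphi+\psi$ is

$$
\begin{cases}x_0=x_1\in\mathcal H,\\ y_n=x_n+\theta_n(x_n-x_{n-1}),\\ x_{n+1}=\operatorname{prox}_{\lambda\psi}\big(y_n-\lambda\nabla\varphi(y_n)\big),\end{cases}\tag{1}
$$

where $0<\lambda\le 1/L$. It covers the split minimization and split feasibility problems.

Without inertia the iterates converge weakly to a minimizer, if one exists, but they need not converge in norm [1,2]. One remedy is a viscosity term $\alpha_nf(x_n)$, with $f$ a contraction. Pan and Wang [3] used it for general split variational inclusions, together with an inertial step cut to length $o(\alpha_n)$. They point to a connection between symmetry and fixed points, and they comment on the case $f=I$, in which the viscosity term no longer anchors the iterates.

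Symmetry of the data is the other classical remedy. In 1975, Bruck [4] proved strong convergence of the gradient flow of an even convex function. In 1978, Baillon, Bruck and Reich [5] proved it for asymptotically regular iterates of odd nonexpansive mappings. Monotone operators invariant under general groups of isometries are studied in [6].

Inertia, on the other hand, is added for speed. Nesterov [7] and Beck and Teboulle [8] obtained $F(x_n)-\min F=O(n^{-2})$ with

$$
\theta_n=\frac{t_n-1}{t_{n+1}},\qquad t_1=1,\qquad t_{n+1}=\frac{1+\sqrt{1+4t_n^2}}2. \tag{2}
$$

The same rate holds for $\alpha\ge3$ with

$$
\theta_n=\frac{n-1}{n+\alpha-1}.\tag{3}
$$

We call (2), and (3) with $\alpha=3$, the *critical rules*. For $\alpha>3$, weak convergence of the iterates was proved in [9,10]. Attouch, Chbani, Peypouquet and Redont [10] also proved strong convergence of the underlying differential equation when $\alpha>3$ and the function is even. Convergence of the iterates under the critical rules was established in 2025 by Jang and Ryu [11] and by Boţ, Fadili and Nguyen [12]. In infinite dimensions it is weak convergence.

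These results raise the question of which symmetries can replace viscosity when the full accelerating inertia is kept. We answer it for the critical rules and every group $G$ of linear isometries. Symmetry always makes the weak convergence uniform over $G$ (Theorem 2). It forces norm convergence only when that uniformity implies norm convergence for all bounded sequences (Theorem 1 and Corollary 1). Thus evenness, invariance under all sign changes, and invariance under all permutations of coordinates are each insufficient. Each of them suffices for (3) with $\alpha>3$ (Theorem 3). To our knowledge, failure at the critical rules is new even for $G=\{\pm I\}$.

As in Hundal's example [2], our trajectory escapes along a sphere. The function is built from prescribed subgradients, as in Rockafellar's theorem on cyclic monotonicity [13]. The new ingredient is a resonant cascade in which each coordinate in turn is excited through oscillations of growing amplitude and then damped, with summable total loss. A different instability of Nesterov's method, with respect to its starting point, was found by Attia and Koren [14].

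## 2. Preliminaries

Throughout, $G$ is a group of surjective linear isometries of $\mathcal H$, and $\mathcal H^G$ is its space of fixed vectors. Compactness of $G$ refers to the strong operator topology. The following notions come from concentration compactness [15].

**Definition 1.** A bounded sequence $\{x_n\}$ *converges $G$-weakly* to $p$ if

$$\sup_{g\in G}|\langle x_n-p,gy\rangle|\to0\qquad\text{for every }y\in\mathcal H.$$

The group is *cocompact* if every bounded sequence converging $G$-weakly to $0$ converges in norm.

A *$G$-invariant problem* consists of $\varphi,\psi,\lambda$ as in (1), where $\varphi$ and $\psi$ are $G$-invariant and $F$ has a minimizer. The next lemma is standard; see [8,16].

**Lemma 1.** *The mapping $T=\operatorname{prox}_{\lambda\psi}\circ(I-\lambda\nabla\varphi)$ is nonexpansive, and*

$$\lambda\big(F(Ty)-F(z)\big)\le\tfrac12\|y-z\|^2-\tfrac12\|Ty-z\|^2\qquad(y,z\in\mathcal H).$$

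The remaining lemmas prepare the counterexample. Fix $\gamma=1/8$ and $\omega_k=k^{-1}+k^{-1-\gamma}$.

**Lemma 2.** *Fix $k_0\ge1$. Uniformly over $s\le0$ and Lipschitz functions $f$ with $|f(t)|+|f'(t)|\le e^{-2|t|}$ a.e.,*

$$\sum_{k\ge k_0}\omega_kf(s+\log k)=\int_{\mathbb R} f+e^{\gamma s}\int_{\mathbb R} f(t)e^{-\gamma t}\,dt+O(e^s).$$

*Moreover, $\sum_kk^{-1}\omega_ke^{-2|s+\log k|}=O(e^s)$.*

**Proof.** A Riemann sum of mesh $e^s$ differs from the integral by at most $e^s$ times the total variation. Apply this to $\zeta^{-1}f(\log\zeta)$ and $\zeta^{-1-\gamma}f(\log\zeta)$ on $(0,\infty)$. The terms with $k<k_0$ are $O(e^{2s})$. For the last estimate, split the sum at $k=e^{-s}$. $\square$

**Lemma 3.** *There are $\delta>0$ and smooth functions $z\neq0$ and $z_k$ $(k\ge2)$ on $\mathbb R$ with the following properties, where $w=z'-z''$, $w_k=z_k'-z_k''$ and $\kappa=\int (z')^2$.*

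*(i) We have $|z^{(i)}(s)|\le C_ie^{-11|s|}$ for $i\ge0$, $|z_k-z|\le C/k$, and $|z_k^{(i)}(s)-z^{(i)}(s)|\le C_ik^{-1}e^{-5|s|}$ for $i\ge1$. Also, $z_k$ is constant on each half-line $\pm s\ge\frac16\log k+1$.*

*(ii) $w_k(s)z_k(s+t)\ge0$ whenever $|t|\le\delta$.*

*(iii) For every $\delta'>0$, $\displaystyle\sup_{|t|\ge\delta'}e^{-t}\int|w(s)||z(s+t)|\,ds<\kappa$.*

**Proof.** Put $q=3/2$ and $A_j=100^{-|j|}$ for $j\in\mathbb Z$. Let $Z_0$ be affine on each interval $[q^j,q^{j+1}]$, with $Z_0(q^j)=(-1)^jA_j$. The measure $-\zeta Z_0''$ has mass $(-1)^jm_j$ at $q^j$, where

$$m_j=2\big(qA_{j-1}+(q+1)A_j+A_{j+1}\big).$$

Define $K_0(r)=\sum_jm_j|Z_0(rq^j)|$ and

$$R_i=\sum_jA_jA_{j+i}=100^{-|i|}\Big(|i|+1+\frac2{9999}\Big)\le1.01\cdot50^{-|i|}.$$

Then $K_0(q^i)=2\big(qR_{i+1}+(q+1)R_i+R_{i-1}\big)$. Hence $K_0(1)\ge5$ and

$$K_0(q^i)\le3.2\cdot50^{1-|i|}\le0.96\,q^iK_0(1)\qquad(i\ne0).$$

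Since $K_0$ is convex on each $[q^i,q^{i+1}]$, we obtain

$$\sup_{|\log r|\ge\delta'}K_0(r)/r<K_0(1)\qquad\text{for every }\delta'>0.\tag{4}$$

Adjacent amplitudes have ratio $100^{\pm1}$. So there is $\delta>0$ such that, for all $j$, the function $Z_0$ has sign $(-1)^j$ where $|\log(\zeta/q^j)|\le2\delta$. Necessarily $4\delta<\log q$. Take a smooth probability density $\varrho$ supported in $[-\varepsilon,\varepsilon]$, with $\varepsilon\le\delta/4$, and set

$$Z(\zeta)=\int Z_0(\zeta e^t)\varrho(t)\,dt,\qquad z(s)=Z(e^s).$$

Define $z_k$ in the same way from the continuous function that equals $Z_0$ on $[q^{-J},q^J]$ and is constant on both sides of this interval, where $J=\lceil\log k/(6\log q)\rceil$. Property (i) follows from $q^{11}<100$ and $q^{-6J}\le1/k$.

We have $w(s)=-\zeta^2Z''(\zeta)$ at $\zeta=e^s$. This function is supported within distance $\varepsilon$ of the points $j\log q$ and has sign $(-1)^j$ there. The same holds for $w_k$ with $|j|\le J$, including $j=\pm J$. This proves (ii), and also its analogue for $w$ and $z$.

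For (iii), put

$$K(r)=\int|w(s)||z(s+\log r)|\,ds=\int_0^\infty\zeta|Z''(\zeta)||Z(r\zeta)|\,d\zeta.$$

When $|\log r|\le\delta$, the integrand equals $-\zeta Z''(\zeta)Z(r\zeta)$. Therefore $K(1)=\int wz=\kappa$, $K'(1)=\int wz'=\kappa$, and

$$K''(r)=-\int_0^\infty\zeta^3Z''(\zeta)Z''(r\zeta)\,d\zeta\le0,$$

with strict inequality near $r=1$. Thus $K(r)<\kappa r$ for $0<|\log r|\le\delta$.

For all $r$ we have

$$K(r)\le\iint K_0(re^{t'-t})\varrho(t)\varrho(t')\,dt\,dt'.$$

Equality holds at $r=1$, so $\kappa\to K_0(1)$ as $\varepsilon\to0$. By (4), $\sup_{|\log r|\ge\delta}K(r)/r<\kappa$ once $\varepsilon$ is small enough. This proves (iii). $\square$

We consider momenta satisfying

$$\theta_n\in[0,1],\qquad\theta_n=1-\frac\alpha n+O(n^{-3/2}),\qquad1<\alpha\le3.\tag{5}$$

This includes (3) for $1<\alpha\le3$. It includes (2) with $\alpha=3$, since there $t_{n+1}-t_n=\frac12+O(1/n)$ and $t_n=n/2+O(\log n)$. For $x\in\ell^2$, we write $|x|$ for the coordinatewise absolute value.

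**Lemma 4.** *Assume (5). There are vectors $x_n=(x_{n,k})_{k\ge0}\in\ell^2$ with $x_0=x_1\in\ell^1$, and numbers $c_n\ge0$ tending to $0$, such that*

$$v_n=x_n+\theta_n(x_n-x_{n-1})-x_{n+1},\qquad \ell_n(x)=\langle|v_n|,|x|\rangle-c_n\qquad(n\ge1)$$

*have the following properties.*

*(i) $x_n\rightharpoonup p$ for some $p$, and $\|x_n-p\|$ has a positive limit.*

*(ii) $v_{n,k}x_{n+1,k}\ge0$. Every row and every column of $(v_{n,k})$ has finitely many nonzero entries, and $\sum_k|v_{n,k}|\to0$.*

*(iii) For every $j\ge1$ there is $\sigma_j>0$ such that $\ell_m(x_{m+1})-\ell_n(x_{m+1})\ge\sigma_j$ whenever $n\ne m$ and $j\in\{n,m\}$.*

**Proof.** *Step 1: the trajectory.* Put $a=\alpha-1\in(0,2]$. For large $n$, choose $d_n>0$ with $d_n=\theta_nd_{n-1}$, and set $\xi_n=\sum_{j\ge n}d_j$ and $s_n=\log\xi_n$. By (5), we can normalize so that

$$d_n=an^{-\alpha}\big(1+O(n^{-1/2})\big),\qquad\xi_n=n^{-a}\big(1+O(n^{-1/2})\big).$$

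Fix $n_0\ge1$ such that $\theta_n\ge1/2$ and $s_{n-1}-s_{n+1}\le\delta$ for $n\ge n_0$. Define

$$X(s)=\big(\sqrt{\omega_k}\,z_k(s+\log k)\big)_{k\ge k_0},\qquad Y=X'-X''.$$

By Lemma 3(i), we can take $k_0\ge2$ so large that $X$ is constant on $[s_{n_0},\infty)$. By Lemmas 2 and 3, $X$ and each of its derivatives are bounded in $\ell^2$.

Put $x_n=X(s_n)$ for $n\ge n_0$ and $x_n=x_{n_0}$ for $n<n_0$. Coordinates $k<k_0$ are zero for now. The coordinates of $x_0$ are $O(k^{-3/2})$, so $x_0\in\ell^1$.

Let $p_k=\sqrt{\omega_k}z_k(-\infty)$. Each coordinate of $x_n-p-\big(\sqrt{\omega_k}z(s_n+\log k)\big)_{k\ge k_0}$ tends to $0$ and is $O(k^{-3/2})$. Lemma 2 therefore gives $\|x_n-p\|^2\to\int z^2$, which proves (i).

For $n<n_0$ we have $v_n=0$. For $n\ge n_0$, apply the integral formula for second divided differences to $\xi\mapsto X(\log\xi)$. It gives

$$v_n=b_n\int V\,d\nu_n,\qquad V(\xi)=\xi^{-2}Y(\log\xi),\qquad b_n=\tfrac12d_n(d_{n-1}+d_n),\tag{6}$$

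where $\nu_n$ is the triangular probability distribution on $[\xi_{n+1},\xi_{n-1}]$ with peak at $\xi_n$.

The sign and finiteness statements in (ii) follow from (6) and Lemma 3(i),(ii). Also,

$$\sum_k|v_{n,k}|\le Cn^{-2}\sum_kk^{-1/2}e^{-5|s_n+\log k|}=O(n^{-2}\xi_n^{-1/2})=O(n^{-1}).$$

*Step 2: expansions.* The mean of $\nu_n$ is $\bar\xi_n=(\xi_{n-1}+\xi_n+\xi_{n+1})/3$, and $\|V^{(i)}(\xi)\|\le C_i\xi^{-2-i}$. Hence $v_n=b_nV(\bar\xi_n)+O(n^{-4})$. Furthermore,

$$b_n=\frac{a^2\xi_n^2}{n^2}\big(1+O(n^{-1/2})\big),\qquad\bar\xi_n-\bar\xi_{n+1}=\frac{a\xi_n}n\big(1+O(n^{-1/2})\big),$$

$$\frac{b_{n+1}}{b_n}=\theta_n\theta_{n+1}\frac{1+\theta_{n+1}}{1+\theta_n}=1-\frac{2\alpha}n+O(n^{-3/2}).$$

Since $V'(\xi)=\xi^{-3}(Y'-2Y)(\log\xi)$, we obtain in $\ell^2$

$$
\begin{aligned}
v_n&=a^2n^{-2}Y(s_n)+O(n^{-5/2}),\\
v_n-v_{n+1}&=a^2n^{-3}(2Y+aY')(s_n)+O(n^{-7/2}),\\
x_{n+1}-x_{n+2}&=an^{-1}X'(s_n)+O(n^{-3/2}).
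\end{aligned}\tag{7}
$$

We shall pair a combination of derivatives of $X$ at $s$ with $X(s')$ or $X'(s')$, with or without absolute values. By Lemma 3(i) and the last estimate of Lemma 2, replacing every $z_k$ by $z$ changes such a pairing by $O(e^s)$, uniformly in $s'$. The resulting sums are then evaluated by Lemma 2.

*Step 3: the constants $c_n$.* Put

$$\chi_n=\big\langle v_n-v_{n+1},\tfrac12(x_{n+1}+x_{n+2})\big\rangle,\qquad c_n=\sum_{j\ge n}\chi_j,\qquad f_n=\ell_n(x_{n+1}).$$

With $I(t)=\int(2w+aw')(s)z(s)e^{-ts}\,ds$, Step 2 gives

$$\chi_n=a^2n^{-3}\Big(I(0)+\xi_n^\gamma I(\gamma)+O(\xi_n+n^{-1/2})\Big).$$

Integration by parts gives $I(0)=(2-a)\kappa$, which is positive if $a<2$. If $a=2$, then $\xi_n^\gamma\sim n^{-1/4}$ dominates the error, and

$$I(\gamma)=\gamma(1-\gamma^2)\int z^2e^{-\gamma s}\,ds+3\gamma\int(z')^2e^{-\gamma s}\,ds>0.$$

Also $f_n=\langle v_n,x_{n+1}\rangle-c_n$ by (ii). In both cases, for some $c>0$ and all large $n$,

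$$c_n=\frac{a^2\kappa}{n^2}\Big(1-\frac a2+o(1)\Big),\qquad c_n\ge cn^{-2}\xi_n^\gamma,\qquad f_n=\frac{a^2\kappa}{n^2}\Big(\frac a2+o(1)\Big).\tag{8}$$

*Step 4: large indices that are close.* By (7),

$$\mu_{j,i}:=\langle v_j-v_{j+1},x_{i+1}-x_{i+2}\rangle=\frac{a^3}{j^3i}\Big(2\kappa+a\int(z'')^2+O\big(|\log(i/j)|\big)+o(1)\Big).$$

Choose $\delta_1\in(0,\delta/2)$ such that $\mu_{j,i}>0$ for all large $i,j$ with $|\log(i/j)|\le\delta_1$.

Let $n\ne m$ be large, with $|\log(n/m)|\le\delta_1$. By (6) and Lemma 3(ii), $\ell_n(x_{m+1})=\langle v_n,x_{m+1}\rangle-c_n$. For $\min(n,m)\le j<\max(n,m)$, consider

$$\langle v_j-v_{j+1},x_{m+1}\rangle-(c_j-c_{j+1})=\big\langle v_j-v_{j+1},\,x_{m+1}-\tfrac12(x_{j+1}+x_{j+2})\big\rangle.$$

If $j\ge m$, this equals $\frac12\mu_{j,j}+\sum_{m\le i<j}\mu_{j,i}>0$. If $j<m$, it equals $-\frac12\mu_{j,j}-\sum_{j<i<m}\mu_{j,i}<0$. Summing over $j$ gives $\ell_n(x_{m+1})<f_m$.

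*Step 5: large indices that are far apart.* Suppose $|\log(n/m)|>\delta_1$. We have $|z(s)|+|z'(s)|\le Ce^s$. So the functions $s\mapsto e^{-t}|w(s)||z(s+t)|$ satisfy the hypothesis of Lemma 2 up to a constant independent of $t$.

For $\xi$ in the support of $\nu_n$, take $e^t=\xi_{m+1}/\xi=(n/m)^a(1+o(1))$. By (6) and Lemma 3(iii), there is $\sigma\in(0,1/2)$ such that, for all large $n$ and $m$,

$$\langle|v_n|,|x_{m+1}|\rangle\le(1-2\sigma)a^2\kappa\,n^{-2}(n/m)^a+O(n^{-2}\xi_n).$$

The weighted arithmetic–geometric mean inequality gives

$$n^{-2}(n/m)^a\le\frac a2m^{-2}+\Big(1-\frac a2\Big)n^{-2}.$$

By (8), $n^{-2}\xi_n=o(c_n)$, and therefore $\langle|v_n|,|x_{m+1}|\rangle\le(1-\sigma)(f_m+c_n)$ for large $n,m$. Equivalently,

$$f_m-\ell_n(x_{m+1})\ge\sigma(f_m+c_n).$$

Each index belongs to only finitely many pairs of the kind treated in Step 4. So there is $n_1\ge n_0$ such that $c_n,f_n>0$ for $n>n_1$, and (iii) holds when restricted to $n,m>n_1$.

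*Step 6: the initial indices.* Reset $c_n=0$ for $n\le n_1$. The differences $\ell_m(x_{m+1})-\ell_n(x_{m+1})$ are bounded below, over all $n,m$, by some $-M$ with $M\ge0$. We repair the remaining inequalities using coordinate $0$.

Put $\beta_n=(n_1+1-n)_+$ and

$$\rho_0=\rho_1,\qquad\rho_{n+1}=\rho_n+\theta_n(\rho_n-\rho_{n-1})-\beta_n.$$

The decrements $\rho_n-\rho_{n+1}$ are nonnegative and summable. They are at least $1/2$ for $1\le n\le n_1+1$. Choose $\rho_0$ so that $\rho_n\downarrow0$, and define

$$L_n(\rho)=\sum_{j=n}^{n_1}\Big(\rho-\frac{\rho_{j+1}+\rho_{j+2}}2\Big)=\beta_n\rho+L_n(0).$$

At $\rho=\rho_{m+1}$, the $j$th term is at least $1/4$ if $j\ge m$ and at most $-1/4$ if $j<m$. Hence $L_m(\rho_{m+1})-L_n(\rho_{m+1})\ge1/4$ whenever $n\ne m$ and $\min(n,m)\le n_1$.

Take $\Lambda>0$ with $\Lambda^2/4\ge M+1$. Set $x_{n,0}=\Lambda\rho_n$, so that $v_{n,0}=\Lambda\beta_n$, and replace $c_n$ by $c_n-\Lambda^2L_n(0)\ge0$. This adds $\Lambda^2L_n(\rho_{m+1})$ to $\ell_n(x_{m+1})$. Since $L_n=0$ for $n>n_1$, property (iii) now holds for all indices. Properties (i) and (ii) are preserved. $\square$

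## 3. Main Results

**Theorem 1.** *Suppose that $G$ is not cocompact and that $\{\theta_n\}$ satisfies (5). Then there are a $G$-invariant Lipschitz convex function $\psi:\mathcal H\to\mathbb R$ and a point $\hat x_0=\hat x_1$ such that*

$$\hat x_{n+1}=\operatorname{prox}_\psi\big(\hat x_n+\theta_n(\hat x_n-\hat x_{n-1})\big)$$

*converges weakly to a minimizer of $\psi$ and has no strongly convergent subsequence. The same sequence is generated by (1) for a $G$-invariant problem with no nonsmooth term and $L=\lambda=1$.*

**Proof.** Take $x_n,v_n,c_n,\sigma_j$ from Lemma 4. Since $G$ is not cocompact, some sequence of unit vectors converges $G$-weakly to $0$. Given any numbers $\varepsilon_k>0$, we can extract from it vectors $e_0,e_1,\dots$ with

$$\sup_{g\in G}|\langle e_k,ge_l\rangle|\le\varepsilon_{\max(k,l)}\qquad(k\ne l).\tag{9}$$

The $\varepsilon_k$ will be chosen below, using only the data of Lemma 4. We require $\sum_k2k\varepsilon_k\le1/2$, so that $Ux=\sum_kx_ke_k$ defines an isomorphic embedding of $\ell^2$ in $\mathcal H$.

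Let $B_k$ be the closed absolutely convex hull of $Ge_k$. Its support function

$$N_k(x)=\sup_{g\in G}|\langle x,ge_k\rangle|$$

is a $G$-invariant seminorm with $N_k\le\|\cdot\|$, $N_k(e_k)=1$ and $\partial N_k(x)\subset B_k$. Define the finite sums $h_n=\sum_k|v_{n,k}|N_k$, and set

$$\hat x_0=\hat x_1=Ux_0,\qquad\hat x_{n+1}=\operatorname{prox}_{h_n}\big(\hat x_n+\theta_n(\hat x_n-\hat x_{n-1})\big).$$

We first show that this sequence stays close to $Ux_n$. We then show that a single function generates it.

By the subdifferential sum rule, $\hat x_n=\sum_kX_{n,k}$, where $X_{0,k}=X_{1,k}=x_{0,k}e_k$ and

$$X_{n+1,k}=X_{n,k}+\theta_n(X_{n,k}-X_{n-1,k})-|v_{n,k}|\zeta_{n,k},\qquad\zeta_{n,k}\in\partial N_k(\hat x_{n+1}).$$

Since $\alpha>1$, the numbers $\Gamma_j=1+\theta_{j+1}+\theta_{j+1}\theta_{j+2}+\cdots$ are finite. Solving the recursion shows that

$$X_{n,k}\in C_kB_k,\qquad C_k=|x_{0,k}|+\sum_j\Gamma_j|v_{j,k}|<\infty.$$

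By (9), for every $n$,

$$N_k(\hat x_n-X_{n,k})\le\eta_k:=\sum_{l\ne k}C_l\,\varepsilon_{\max(k,l)}.\tag{10}$$

Put $E_{n,k}=X_{n,k}-x_{n,k}e_k$. If $v_{n,k}\ne0$, then $\zeta^*=\operatorname{sgn}(v_{n,k})e_k$ belongs to $\partial N_k(x_{n+1,k}e_k)$ by Lemma 4(ii). Monotonicity of $\partial N_k$ and (10) give

$$\langle\zeta_{n,k}-\zeta^*,E_{n+1,k}\rangle\ge-2\eta_k.$$

Also,

$$E_{n+1,k}=E_{n,k}+\theta_n(E_{n,k}-E_{n-1,k})-|v_{n,k}|(\zeta_{n,k}-\zeta^*).$$

Taking the inner product with $E_{n+1,k}$ yields

$$\|E_{n+1,k}\|\le2\|E_{n,k}\|+\|E_{n-1,k}\|+\sqrt{2|v_{n,k}|\eta_k}.$$

This bound also holds when $v_{n,k}=0$.

For fixed $k$, only finitely many $v_{n,k}$ are nonzero. After the last of them, each increment of $E_{n,k}$ is $\theta_n$ times the preceding one. Since $E_{0,k}=E_{1,k}=0$ and $\Gamma_j<\infty$, the sequence $E_{n,k}$ converges in norm as $n\to\infty$, and

$$\sup_n\|E_{n,k}\|\le C_k'\sqrt{\eta_k}.$$

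The constants $C_k$ and $C_k'$ do not depend on the $\varepsilon_l$ or the $e_l$.

Choose $\tau_k\in(0,2^{-k}]$ with $\tau_k|v_{j,k}|\le2^{-k-3}\sigma_j$ for all $j$. These are finitely many conditions for each $k$. By the formula for $\eta_k$, we can then let the $\varepsilon_l$ decrease so rapidly that $\eta_k\le\tau_k$ and $C_k'\sqrt{\eta_k}\le\tau_k$ for all $k$.

By dominated convergence, $\hat x_n-Ux_n=\sum_kE_{n,k}$ converges in norm. Lemma 4(i) then shows that $\{\hat x_n\}$ converges weakly and has no strongly convergent subsequence.

Furthermore, $\big|N_k(\hat x_{m+1})-|x_{m+1,k}|\big|\le2\tau_k$, and hence

$$\big|h_n(\hat x_{m+1})-c_n-\ell_n(x_{m+1})\big|\le2\sum_k\tau_k|v_{n,k}|\le\sigma_n/2.$$

By Lemma 4(iii),

$$h_n(\hat x_{m+1})-c_n\le h_m(\hat x_{m+1})-c_m\qquad\text{for all }n,m\ge1.\tag{11}$$

Define

$$\psi=\sup_{n\ge1}(h_n-c_n).$$

This function is convex and $G$-invariant. Since $\sum_k|v_{n,k}|\to0$ and $0\le c_n\to0$, it is Lipschitz and satisfies $\psi\ge0=\psi(0)$.

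By (11), the minorant $h_m-c_m$ touches $\psi$ at $\hat x_{m+1}$. Thus $\partial h_m(\hat x_{m+1})\subset\partial\psi(\hat x_{m+1})$, and we may replace $\operatorname{prox}_{h_m}$ by $\operatorname{prox}_\psi$ in the recursion. Moreover, $\psi(\hat x_{m+1})\to0$, so the weak limit minimizes $\psi$.

Finally, let $\varphi(x)=\min_y\{\psi(y)+\frac12\|x-y\|^2\}$. This function is convex and $G$-invariant, has the same minimizers as $\psi$, and has a $1$-Lipschitz gradient with $I-\nabla\varphi=\operatorname{prox}_\psi$. This proves the last assertion. $\square$

The next theorem states what symmetry does give. Its proof makes the comparison of energies used in [11,12] uniform over bounded sets of minimizers.

**Theorem 2.** *Let $\theta_n=(t_n-1)/t_{n+1}$, where $t_n\ge1$, $t_n\to\infty$ and $t_{n+1}^2-t_{n+1}\le t_n^2$. For every $G$-invariant problem, the sequence (1) converges $G$-weakly to a minimizer.*

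The hypothesis holds for (2). It holds for (3) with $\alpha\ge3$ by taking $t_n=(n+\alpha-2)/(\alpha-1)$.

**Proof.** The set $\Omega$ of minimizers is closed, convex and $G$-invariant. Its point of least norm is fixed by $G$, so after a translation we may assume $0\in\Omega$. For $n\ge2$, put

$$D(z)=F(z)-\min F,\qquad D_n=D(x_n),\qquad u_n=x_{n-1}+t_n(x_n-x_{n-1}),$$

$$\mathcal E_n(z)=\lambda t_n^2D_n+\tfrac12\|u_n-z\|^2.$$

Apply Lemma 1 at $y_n$ and $(1-t_{n+1}^{-1})x_n+t_{n+1}^{-1}z$, and use convexity. This gives

$$\mathcal E_{n+1}(z)+\lambda(t_n^2-t_{n+1}^2+t_{n+1})D_n\le\mathcal E_n(z)+\lambda t_{n+1}D(z).\tag{12}$$

Thus $\mathcal E_n(0)$ is nonincreasing, $\{u_n\}$ is bounded and $D_n\to0$. Put $r_n=\mathcal E_n(0)-\lim_l\mathcal E_l(0)$. Summing (12) gives

$$\langle u_n-u_l,z\rangle\le r_n+\lambda D(z)\sum_{j=n+1}^lt_j\qquad(l\ge n,\ z\in\operatorname{dom}F).\tag{13}$$

We have $x_n=(1-t_n^{-1})x_{n-1}+t_n^{-1}u_n$. Since $t_{n+1}\le t_n+1$, the series $\sum t_n^{-1}$ diverges. Hence $\{x_n\}$ is bounded, and any weak cluster point $p$ lies in $\Omega$ and in $\overline{\operatorname{conv}}\{u_l:l\ge n\}$ for every $n$. Fix such a $p$.

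For $z\in\Omega$, (13) gives $\langle u_n-p,z\rangle\le r_n$. For the reverse bound, fix $n$ and $\varepsilon>0$, and choose a convex combination of $u_n,\dots,u_{n'}$ within $\varepsilon$ of $p$. Averaging (13) gives $\langle p-u_l,z\rangle\le r_n+\varepsilon\|z\|$ for $l\ge n'$.

Therefore $\langle u_n-p,z\rangle\to0$ uniformly on bounded subsets of $\Omega$. By the averaging relation above, the same holds for $\langle x_n-p,z\rangle$.

Suppose that $|\langle x_n-p,g_ny\rangle|\ge c>0$ along a subsequence, for some $y\in\mathcal H$ and $g_n\in G$. Passing to a further subsequence, we have $g_n^{-1}x_n\rightharpoonup z_1$ and $g_n^{-1}p\rightharpoonup z_2$. Both limits lie in $\Omega$, by invariance and weak lower semicontinuity of $F$. Consequently,

$$\|z_1-z_2\|^2=\lim_n\langle x_n-p,\,g_nz_1-g_nz_2\rangle=0.$$

This contradicts $|\langle z_1-z_2,y\rangle|\ge c$. $\square$

Together, the two theorems give the classification.

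**Corollary 1.** *For either critical rule, the following are equivalent.*

*(i) $G$ is cocompact.*

*(ii) The sequence (1) converges strongly for every $G$-invariant problem and every starting point.*

*(iii) The same holds for all $G$-invariant problems with $\psi=0$ and $L=\lambda=1$.*

**Proof.** Theorem 2 gives (i)$\Rightarrow$(ii), and (iii) is a special case of (ii). Theorem 1 gives (iii)$\Rightarrow$(i). $\square$

With slightly less inertia, much smaller groups suffice.

**Theorem 3.** *Use (3) with $\alpha>3$. Suppose that either (a) $G$ is compact and $\dim\mathcal H^G<\infty$, or (b) $\mathcal H=\ell^2$ and $G$ contains all transpositions of coordinates. Then (1) converges strongly for every $G$-invariant problem.*

**Proof.** Keep the preceding notation and write $\Delta_n=x_n-x_{n-1}$. We first recall the estimates of [9,17]. Inequality (12) gives $\sum nD_n<\infty$. For $W_n=\lambda D_n+\frac12\|\Delta_n\|^2$, Lemma 1 with $z=x_n$ gives

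$$t_{n+1}^2W_{n+1}\le t_n^2W_n+\lambda(t_{n+1}^2-t_n^2)D_n-\tfrac12(2t_n-1)\|\Delta_n\|^2.$$

Thus $\sum nW_n<\infty$ and $t_n^2W_n$ converges, necessarily to $0$.

For $g\in G$, put $P_n(g)=\|x_n-gx_n\|^2$ and $q_n=(P_n(g)-P_{n-1}(g))_+$. Since $T$ is nonexpansive and commutes with $g$, we have $P_{n+1}(g)\le\|y_n-gy_n\|^2$. Expanding the right side gives $q_{n+1}\le\theta_nq_n+8\|\Delta_n\|^2$. Multiplying by $t_{n+1}$ and summing, we obtain

$$\sum_{j\ge n}q_j\le t_nq_n+8\sum_{j\ge n}t_{j+1}\|\Delta_j\|^2.$$

Since $q_n\le C\|\Delta_n\|$ uniformly in $g$, it follows that

$$\sup_{g\in G}\sup_{m\ge n}\big(P_m(g)-P_n(g)\big)\to0\qquad(n\to\infty).\tag{14}$$

*Case (a).* Put $e_m=x_m-p$. Apply (13) with $l=m$ and $z=gx_m$, and approximate $p$ by convex combinations as before. Since $m^2D_m\to0$ and $u_m-x_m\to0$, we get $\inf_g\langle e_m,gx_m\rangle\ge-o(1)$. By Theorem 2,

$$\inf_{g\in G}\langle e_m,ge_m\rangle\ge-o(1).$$

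The Haar integral of $\langle e_m,ge_m\rangle$ is the squared norm of the projection of $e_m$ onto $\mathcal H^G$, which tends to $0$. So these functions tend to $0$ in $L^1(G)$.

Given $\varepsilon>0$, (14) provides a neighborhood of the identity on which $\|e_m-ge_m\|\le2\varepsilon$ for all large $m$. On this neighborhood, which has positive measure, $\langle e_m,ge_m\rangle\ge\|e_m\|^2-2\varepsilon^2$. Hence $\limsup\|e_m\|^2\le2\varepsilon^2$.

*Case (b).* Let $Q_K$ be the projection onto the coordinates beyond $K$. Choose $n$ such that the supremum in (14) is at most $\varepsilon^2$, and then $K$ with $\|Q_Kx_n\|\le\varepsilon$.

Let $g$ exchange the two consecutive blocks of length $M$ that follow $K$. Then $P_m(g)\le5\varepsilon^2$ for $m\ge n$. Letting $M\to\infty$ gives $2\|Q_Kx_m\|^2\le5\varepsilon^2$. The sequence is therefore relatively compact, and its weak convergence is strong. $\square$

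**Corollary 2.** *Let $\mathcal H$ be infinite-dimensional. Let $G$ be compact with $\dim\mathcal H^G<\infty$, or let $G$ be the group of coordinate permutations of $\ell^2$. For the rule (3) with $\alpha>1$, the sequence (1) converges strongly for all $G$-invariant problems and starting points if and only if $\alpha>3$.*

**Proof.** By Theorems 1 and 3, it suffices to check that $G$ is not cocompact. If $G$ is compact, every orbit $Gy$ is compact, so any orthonormal sequence converges $G$-weakly to $0$. For permutations, the vectors $n^{-1/2}\mathbf 1_{\{1,\dots,n\}}$ do so, as one sees by testing against finitely supported $y$. $\square$

We now return to split minimization. Let $A:\mathcal H\to\mathcal H_2$ be bounded and linear. Let $\psi$ and $\chi$ be proper lower semicontinuous convex functions on $\mathcal H$ and $\mathcal H_2$. Assume that

$$\Gamma=\{x\in\arg\min\psi:Ax\in\arg\min\chi\}\ne\emptyset.$$

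Call these data *$G$-symmetric* if $G$ also acts on $\mathcal H_2$ by linear isometries, $A$ intertwines the two actions, and both functions are invariant.

**Corollary 3.** *Use a critical rule, and let $\lambda>0$ satisfy $\lambda\|A\|^2\le1$. For $G$-symmetric data, the sequence*

$$
\begin{cases}y_n=x_n+\theta_n(x_n-x_{n-1}),\\ x_{n+1}=\operatorname{prox}_\psi\big[y_n-\lambda A^*(I-\operatorname{prox}_\chi)Ay_n\big]\end{cases}
$$

*converges $G$-weakly to a point of $\Gamma$. It converges strongly for all such data and starting points $x_0=x_1$ if and only if $G$ is cocompact.*

**Proof.** This is (1) with step $1$ and $\varphi(x)=\lambda\min_y\{\chi(y)+\frac12\|Ax-y\|^2\}$. The minimizers of $\varphi+\psi$ form $\Gamma$, so Theorem 2 applies. For necessity, use Theorem 1 with $\mathcal H_2=\mathcal H$, $A=I$ and $\chi=0$. $\square$

## 4. Examples

**Example 1 (inertia destroys strong convergence).** Let $G$ be the compact group of all coordinate sign changes of $\ell^2$. Theorem 1 gives a convex function $\varphi$ with $1$-Lipschitz gradient, even in each coordinate, for which Nesterov's method with step $1$ has no strongly convergent subsequence from some starting point.

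Gradient descent on the same function, with the same step, converges strongly from every starting point. Indeed, $I-\nabla\varphi$ is nonexpansive and commutes with the sign change of all coordinates beyond $K$. Hence $\|Q_Kx_n\|$ is nonincreasing for each $K$, and the weakly convergent iterates are relatively compact. By Theorem 3, the rule (3) also converges strongly on this function for every $\alpha>3$.

**Example 2 (shift invariance).** Let $\mathbb Z^d$ act on $\ell^2(\mathbb Z^d)$ by translations. For bounded sequences, $G$-weak convergence is convergence in the supremum norm. Under either critical rule, the iterates for every shift-invariant problem therefore converge in $\ell^r$ for all $2<r\le\infty$. Normalized indicators of large cubes show that the group is not cocompact. So convergence can fail for $r=2$.

**Example 3 (functions of singular values).** Let $G$ act on the Hilbert–Schmidt operators on $\ell^2$ by $X\mapsto UXV$, with $U$ and $V$ orthogonal. For bounded sequences, $G$-weak convergence is convergence in operator norm. Under a critical rule, the iterates for every invariant problem thus converge in operator norm. They need not converge in Hilbert–Schmidt norm, because normalized projections of growing rank rule out cocompactness.

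**Example 4 (a cocompact group).** Let the orthogonal group of $\mathcal H$ act diagonally on $\mathcal H^d$. Testing against vectors with one nonzero component shows that this action is cocompact. Under a critical rule, strong convergence therefore holds for solvable problems in which $\varphi$ and $\psi$ depend only on the Gram matrix of $d$ vectors.

## 5. Conclusions

For Nesterov's rule and for momentum $(n-1)/(n+2)$, a symmetry group can replace viscosity in all solvable invariant convex problems exactly when it is cocompact. For every group, the weak convergence is uniform over the group. The strong convergence known for even functions survives in the family (3) for $\alpha>3$, and fails in infinite dimensions for $1<\alpha\le3$.

For $1<\alpha<3$ we have proved that cocompactness is necessary, but not that it is sufficient. We have not treated $\alpha\le1$, or monotone operators that are not subdifferentials.
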